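\documentclass[10pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]

\def\fq{\mathbb{F}_q}
\def\ft{\mathbb{F}_2}
\def\E{\mathbb{E}}
\def\cC{\mathcal{C}}
\def\eps{\varepsilon}
\def\SL{\mathrm{SL}}
\def\GL{\mathrm{GL}}
\def\Sp{\mathrm{Sp}}
\def\tr{\operatorname{tr}}

\title{A Density Theorem for Periodic Feedback Shift Registers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper determines the asymptotic distribution of the orbit structure of a master--slave feedback shift register. A non-singular slave is given, and the master is drawn uniformly from the $q$-ary registers of length $m$ and full period $N=q^m$, with $q$ fixed and $m$ large. Suppose that the slave mixes under random input in time $\ell$, where $2m\le\ell\le N^{1/100}$. We prove that its monodromy is then equidistributed on one coset of the commutator subgroup of its monodromy group, with relative error at most $\exp(-N/\ell^{64})$. The mixing hypothesis is verified for linear slaves which are switched by one master cell, satisfy a coprimality and a non-interleaving condition, and have length up to a small power of $N$. It is also verified for all non-singular slaves in cascade connection whose length $n$ satisfies $n^4\log n\le cm$. For those of the linear slaves which have no reciprocal symmetry, we obtain the proportion of masters giving the maximal period. In the binary case the proportion for which these slaves admit a Floquet transform tends to $0.5457\ldots$ as the slave length grows.
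\end{abstract}

Category : cs.SY, math.DS, math.CO

\section{Introduction}
\label{sec:intro}
Stream ciphers and communication systems need sequences of long period which are cheap to generate. A common design lets one feedback shift register (FSR), the master, control the feedback of another, the slave. Anantharaman and Sule \cite{AS} studied such \emph{compositional FSRs} when the slave is linear. The slave is then a periodic finite state system (PFSS), and the device is called a periodic FSR (PFSR). They obtained orbit lengths from the monodromy matrix by a Floquet transform, when one exists, and proposed the construction as a source of long orbits.

This analysis starts from the monodromy. For a master of full period, however, the monodromy is an ordered product of exponentially many non-commuting factors. Hence the theory does not tell a designer which orbit structures occur, how often the orbits are long, or how often a Floquet transform exists. In this paper we answer these questions for sufficiently long masters by finding the distribution of the monodromy itself.

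\subsection{Compositional FSRs with a master of full period}
Let $\Sigma$ be an alphabet of $q\ge2$ letters, one of which is called $0$, and put $N=q^m$. The \emph{de Bruijn graph} has vertex set $\Sigma^{m-1}$ and edge set $\Sigma^m$. The edge $e=(y_1,\dots,y_m)$ goes from $(y_1,\dots,y_{m-1})$ to its \emph{head} $h(e)=(y_2,\dots,y_m)$. The edges are the states of the master.

A non-singular \emph{master} is a permutation $\pi$ of the edges which maps the $q$ edges entering each vertex onto the $q$ edges leaving it. There are $(q!)^{N/q}$ such masters. We call $\pi$ \emph{full} if it is a single cycle, that is, if it generates a de Bruijn sequence. By \cite{AEB}, exactly a fraction $1/N$ of the masters are full.

A non-singular \emph{slave} assigns to each edge $e$ a permutation $A(e)$ of a finite state space. All masters and slaves in this paper are non-singular. With $e_0=(0,\dots,0)$ and $e_k=\pi^ke_0$, the slave evolves by
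\[
x(k+1)=A(e_k)\,x(k).
\]
For a full master its \emph{monodromy} is
\[
\Phi(\pi)=A(e_{N-1})\cdots A(e_1)A(e_0).
\]
The orbits of the combined register correspond to the cycles of $\Phi(\pi)$, and a cycle of length $r$ gives an orbit of length $rN$.

\subsection{Background}
The reduction to the monodromy appears for cascade connections in Mykkeltveit, Siu and Tong \cite{MST}. Chang, Gong and Wang \cite{CGW} and Bors, Maghsoudi and Wang \cite{BMW} described the orbits when a de Bruijn sequence is added to the feedback of a fixed linear FSR. In that case the monodromy is affine and its linear part does not depend on the master. This is no longer so when the coefficients are switched or the slave is nonlinear. For a linear master and a nonlinear slave, Hu and Gong \cite{HG} asked when an orbit is as short as that of the master.

Arratia, Canfield and Hales \cite{ACH} found the limit law of the long cycles of a single random non-singular binary FSR. Like them, we exchange successors at vertices visited twice and compare pieces of an orbit with independent letters. Kim, McCarty and McFarland \cite{KMM} characterized the group-labelled undirected graphs in which all Eulerian trails have the same label. Zhang and Li \cite[Theorem 2]{ZL} showed that a long product of independent uniform elements of a fixed finite group, conditioned on the multiset of its factors, is on average nearly uniform on a coset of the commutator subgroup. That is the analogue of our problem for a graph with one vertex, where neighbouring factors can be exchanged freely. In a de Bruijn sequence they cannot.

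\subsection{Formulation of the problem}
\begin{problem}
Given a slave, find the distribution of $\Phi(\pi)$ when $\pi$ is a uniformly chosen full master.
\end{problem}

A full master uses every edge once, so the image of $\Phi(\pi)$ in any abelian quotient of the monodromy group is fixed. Our main result, theorem \ref{thm:main}, says that this is the only constraint, provided that $m$ is large and the slave mixes in time at most $N^{1/100}$. Every admissible value is then taken by almost the same number of masters. This is a statement of the same kind as the Chebotarev density theorem, with full masters in place of primes.

The paper is organized as follows. Section \ref{sec:group} defines the monodromy group and the mixing length and states the theorem. Sections \ref{sec:local}, \ref{sec:junctions} and \ref{sec:proof} prove it. Section \ref{sec:PFSR} verifies the hypothesis for classes of linear and nonlinear slaves and derives the consequences for orbit lengths and Floquet transforms. Section \ref{sec:examples} works out examples, including the Fibonacci slave of \cite{AS}.

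Throughout, $q$ is fixed. The letters $c$ and $K$ denote positive constants which may change from line to line. They and all implied constants depend only on $q$.

\section{Monodromy group and the density theorem}
\label{sec:group}
For a walk $W$ in the de Bruijn graph let $A(W)$ be the product of the $A(e)$ along $W$, with later edges on the left. Let $v_0=(0,\dots,0)$. The products along closed walks at $v_0$ form a finite group $G$, the \emph{monodromy group} of the slave. Let $G'$ be its commutator subgroup.

\begin{proposition}
\label{prop:gauge}
There is a coset $\cC$ of $G'$ in $G$ which contains $\Phi(\pi)$ for every full master $\pi$.
\end{proposition}
\begin{proof}
For each vertex $v$ choose a walk $W_v$ from $v_0$ to $v$, with $W_{v_0}$ empty. For an edge $e$ from $u$ to $v$ put $\tilde A(e)=A(W_v)^{-1}A(e)A(W_u)$. If $U$ is a walk from $v$ to $v_0$, then
\[
\tilde A(e)=\big(A(U)A(W_v)\big)^{-1}\big(A(U)A(e)A(W_u)\big)\in G.
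\]
Replacing $A$ by $\tilde A$ does not change $\Phi(\pi)$. Modulo $G'$, the product of all the $\tilde A(e)$ does not depend on their order.
\end{proof}

For $j\ge m-1$ there are $q^{j-m+1}$ walks of length $j$ from $u$ to $v$. They are spelled by the word $u$, followed by $j-m+1$ arbitrary letters, followed by the word $v$. Given an integer $\ell\ge 2m$, let $L=\{\ell+1,\dots,2\ell\}$. A \emph{bridge} from $u$ to $v$ is the random walk obtained by choosing $j$ uniformly in $L$ and then one of these walks uniformly.

\begin{definition}
An integer $\ell\ge2m$ is a \textbf{mixing length} of the slave if, for all vertices $u$ and $v$, the product along a bridge from $u$ to $v$ takes no value with probability greater than $1.01/|G|$.
\end{definition}

This condition concerns only the response of the slave to independent random letters.

\begin{theorem}
\label{thm:main}
There is $m_0=m_0(q)$ with the following property. Let $m\ge m_0$, and let the slave have a mixing length $\ell\le N^{1/100}$. Then for every $\gamma\in\cC$ the proportion of full masters with $\Phi(\pi)=\gamma$ is
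\[
\frac{1+\eta_\gamma}{|G'|},\qquad\text{where}\quad |\eta_\gamma|\le\exp\!\big(-N/\ell^{64}\big).
\]
\end{theorem}

The slave may be nonlinear, may read all cells of the master and may vary with $m$. Some restriction on it is necessary, since $|G'|$ can exceed the number of masters. The exponents $100$ and $64$ have not been optimized.

The replacement of $A$ by $\tilde A$ multiplies the product along a bridge by fixed factors, so it preserves mixing lengths. In the proof of the theorem we therefore assume that every $A(e)$ lies in $G$.

\subsection{Slaves driven by one cell of the master}
Suppose that $A(y_1,\dots,y_m)=A_{y_1}$ depends only on the output letter of the master. The loop at $v_0$ has product $A_0$, and the closed walk spelled by $0^{m-1}y\,0^{m-1}$ has product $A_yA_0^{m-1}$. Hence $G$ is generated by the $A_y$. The next lemma rests on the standard estimate of a spectral gap by a diameter, see \cite{DSC}.

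\begin{lemma}
\label{lem:mix}
Suppose that every element of $G$ is a product of at most $\Delta\ge1$ factors $A_y^{\pm1}$. Then every integer $\ell\ge K(m+\Delta^3)$ is a mixing length.
\end{lemma}
\begin{proof}
Let $G$ act by left translation on real functions on $G$, with the Euclidean norm. If $\zeta$ has mean zero, the average of $\|g\zeta-\zeta\|^2$ over $g\in G$ is $2\|\zeta\|^2$. By the triangle inequality, $\|A_y\zeta-\zeta\|^2\ge2\|\zeta\|^2/\Delta^2$ for some $y$. Convexity and the parallelogram law give
\[
\Big\|\frac1q\sum_y\frac{\zeta+A_y\zeta}{2}\Big\|^2\le\|\zeta\|^2-\frac1{4q}\sum_y\|A_y\zeta-\zeta\|^2\le\Big(1-\frac1{2q\Delta^2}\Big)\|\zeta\|^2 .
\]
Also $|G|\le(2q+1)^\Delta$. So there is $r=O(\Delta^3)$ such that a product of $Z$ independent random factors $A_y$, with $Z$ binomial with parameters $(r,1/2)$, takes no value with probability above $1.001/|G|$. This bound persists after multiplication by further independent factors.

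Up to a fixed factor, the product along a bridge is a product of independent random $A_y$ whose number is uniform on $[\ell-m+2,\,2\ell-m+1]$. This uniform law is at most $1+r/\ell$ times the law of $Z+Z'$, where $Z'$ is independent of $Z$ and uniform on $[\ell-m+2-r,\,2\ell-m+1]$. The lemma follows once $\ell\ge2m+200r$.
\end{proof}

\begin{remark}
For any fixed slave driven by one cell, theorem \ref{thm:main} thus applies for all large $m$, with error $\exp(-cN/m^{64})$. In general this is best possible up to the power of $m$. Indeed the number of full masters has no prime factor greater than $q$ and is at most $q^N$. If $|G'|$ has such a prime factor, then $\eta_\gamma\ne0$, and hence $|\eta_\gamma|\ge q^{-N}$.
\end{remark}

\subsection{Plan of the proof}
We shall show that $\rho(\Phi(\pi))$ has a very small mean for each irreducible representation $\rho$ of $G$ of dimension at least two. We select at random many short arcs of the cycle of the master, which together cover a small fraction of the edges. Where two arcs cross, their continuations can be exchanged. If the products between crossings were independent and uniform in $G$, Schur orthogonality would give cancellation exponential in the number of crossings. They are not independent, but the arcs are sparse enough that a portion after each crossing can be replaced by a bridge. We show that the cost of this replacement, and of forgetting the rest of the cycle, is smaller than the gain.

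In sections \ref{sec:local} to \ref{sec:proof} we assume the hypotheses of theorem \ref{thm:main}, so that $\ell$ is large, and we put
\[
\eps=\ell^{-5},\qquad \delta=\eps^3=\ell^{-15},\qquad \Lambda=\ell^{16}.
\]
We use McDiarmid's inequality \cite{McD}. It states that a function of $r$ independent variables, which changes by at most $s$ when one variable is changed, deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(rs^2))$.

\section{Local structure of a random master}
\label{sec:local}
In this section $\pi$ is uniform among all masters, full or not. Its bijections at different vertices are then independent.

A \emph{pair} is an ordered pair $(e,e')$ of distinct edges with the same head. There are $(q-1)N$ pairs. The two \emph{strands} of a pair are the walks with vertices
\[
z_t=h(\pi^te),\qquad z'_t=h(\pi^te'),\qquad |t|\le2\Lambda .
\]
They are \emph{simple} if $z_0=z'_0$ is the only coincidence among these vertices. A \emph{stretch} is the part of one strand over a time interval $[s,t]$ with $t-s\in L$ and $0\notin[s,t]$.

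Let $S$ be a set of one or two stretches, with disjoint time intervals if they lie on the same strand. Replace them by independent bridges with the same end vertices, and let $p_S$ be the probability that the resulting strands are not simple.

\begin{definition}
A pair is \textbf{regular} if its strands are simple and $\sum_Sp_S\le\delta$.
\end{definition}

\begin{lemma}
\label{lem:regular}
With probability at least $1-\exp(-cN/\ell^{62})$, at most $\delta N$ pairs are irregular.
\end{lemma}
\begin{proof}
Write $z_t=(y_{t-m+2},\dots,y_t)$ and $z'_t=(y'_{t-m+2},\dots,y'_t)$. Consider the model in which the couples $(y_i,y'_i)$ are independent and uniform subject to
\[
y_i=y_i'\quad(2-m\le i\le0),\qquad y_i\ne y'_i\quad(i=1-m\text{ and }i=1).
\]
Any given simple strands have probability
\[
\frac1{(q-1)N}\cdot\frac1{q(q-1)}\cdot q^{-4(2\Lambda-1)}
\]
in this model. They have the same probability for a uniform pair and a uniform master. Hence the probability of being regular is the same in the two settings.

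In the model, two specified vertices of the strands, other than $z_0$ and $z_0'$, coincide with probability at most $q^{1-m}$. To see this for different times, reveal the couples in increasing order of index. Each of the $m-1$ required equations compares a new uniform letter with an earlier one. For equal times $t\ne0$, the two vertices are different if $|t|<m$, and are independent and uniform otherwise. Thus the strands fail to be simple with probability $O(\Lambda^2/N)$.

Replacing a stretch $[s,t]$ by a bridge replaces the letters with indices $s+1,\dots,t-m+1$ by a block of new independent letters. These indices are all at least $2$ or all at most $-m$. Given the lengths of the bridges, the new strands therefore follow the same model, with their ranges of time changed by at most $2\ell$. So $\E p_S=O(\Lambda^2/N)$.

There are $O(\Lambda^2\ell^2)$ sets $S$. By Markov's inequality a pair is irregular with probability
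\[
O\big(\Lambda^4\ell^2/(\delta N)\big)=O(\ell^{81}/N)=O(\ell^{-19}).
\]
The expected number of irregular pairs is thus at most $\delta N/2$. Changing $\pi$ at one vertex affects only the $O(\Lambda)$ pairs whose strands visit that vertex. Since $\delta^2/\Lambda^2=\ell^{-62}$, McDiarmid's inequality completes the proof.
\end{proof}

\section{Junctions and patterns}
\label{sec:junctions}
Mark each edge independently with probability $\delta$. Independently declare each mark to be \emph{on} with probability $\eps$ and \emph{off} otherwise. The marks are chosen independently of the master.

Given a master $\pi$, an edge $e$ is \emph{passive} if the sequence $e,\pi^{-1}e,\pi^{-2}e,\dots$ contains a marked edge and the first such edge is marked off. Otherwise $e$ is \emph{active}. The \emph{multiplicity} $\nu(v)$ of a vertex is the number of active edges entering it.

Let $e$ be an active edge with $\nu(h(e))=2$. Its \emph{arm} is the longest sequence $\pi e,\pi^2e,\dots,\pi^re$ of unmarked edges whose heads have multiplicity one. These edges are active. Different arms have no head in common, as one sees by following them backwards.

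\begin{definition}
A \textbf{junction} is a vertex of multiplicity two such that both active edges entering it have arms of at least $2\ell+1$ edges. The set of junctions is denoted by $J$, and $M=|J|$.
\end{definition}

\subsection{Patterns and their equivalence}
Fix the marks. A \emph{pattern} $\xi$ consists of walks, one beginning with each edge marked on, which contain no further marked edge and together use no edge twice. It also specifies for each walk a marked edge which continues it, and these continuations are distinct. Thus a pattern prescribes a successor for each edge of its walks. We call these edges active, and define multiplicities, arms and junctions of a pattern as above.

Every master extends exactly one pattern, found by following it from each on mark to the next mark. For a full master the two notions of active edge agree, as soon as there is at least one mark. A uniform master extends $\xi$ with probability
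\begin{equation}
\label{eq:weight}
w(\xi)=\prod_v\frac{(q-\nu(v))!}{q!},\qquad\text{and}\qquad\sum_\xi w(\xi)=1 .
\end{equation}

A \emph{decoration} of a pattern chooses a number $j(e)\in L$ for each of the $2M$ active edges $e$ entering a junction. The \emph{site} of $e$ is the walk formed by the edges numbered $2,\dots,j(e)+1$ in the arm of $e$. We give a decorated pattern the weight $w(\xi)\ell^{-2M}$. These weights sum to one.

Two decorated patterns are \emph{equivalent} if they have the same junctions and differ only in their sites, corresponding sites having the same end vertices. A member of an equivalence class is thus determined by its $2M$ sites. Draw $2M$ independent bridges between the end vertices of the sites. Let $R$ be the probability that they are the sites of a member of the class.

\begin{lemma}
\label{lem:class}
Within an equivalence class, the normalized weights are the law of $2M$ independent bridges conditioned on this event of probability $R$.
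\end{lemma}
\begin{proof}
A site of length $j$ has $j-1$ interior vertices, all of multiplicity one. It contributes $q^{1-j}$ to (\ref{eq:weight}), and the remaining factors are constant on the class. A bridge equals this walk with probability $\ell^{-1}q^{m-1-j}$, which is a constant multiple of $q^{1-j}$.
\end{proof}

Call a decorated pattern \emph{good} if $M\ge\eps^2N/4$ and $R\ge0.99^M$. This property depends only on its class.

\subsection{Most patterns are good}
\begin{lemma}
\label{lem:good}
Fix a full master $\pi$ with at most $\delta N$ irregular pairs, and any function $j$ from the edges to $L$. With probability at least $1-\exp(-cN/\ell^{62})$ over the marks, the number of marks lies between $1$ and $2\delta N$, and the pattern of $\pi$ decorated by $j$ is good.
\end{lemma}
\begin{proof}
The assertion on the number of marks follows from McDiarmid's inequality. We prove the rest in four steps.

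\medskip\noindent
\textbf{Step 1:} \emph{A bound for collisions.}
For every edge $e$ let $\beta_e$ be a bridge from $h(\pi e)$ to $h(\pi^{j(e)+1}e)$, all these bridges being independent. Let $U_e$ be the random set consisting of the vertices of $\beta_e$ and the vertices $h(\pi^te)$ for $0\le t\le3\ell+1$. Put
\[
\kappa(e,f)=\sum_v\Pr(v\in U_e)\Pr(v\in U_f).
\]
Since $h(f)\in U_f$, we have $\Pr(h(f)\in U_e)\le\kappa(e,f)$. For $e\ne f$ we also have $\Pr(U_e\cap U_f\ne\emptyset)\le\kappa(e,f)$. The function $\kappa$ is symmetric, and we claim that
\begin{equation}
\label{eq:rows}
\sum_f\kappa(e,f)=O(\ell^3).
\end{equation}

Fix a value of $j(e)$, a length for $\beta_e$ and a position along it. This position is at distance at least $m$ from one end. So the vertex there is distributed as the result of a forward or backward simple random walk started at the other end. As $e$ runs through all edges, with the value of $j(e)$ held fixed, either end runs $q$ times through all vertices. Both random walks preserve the uniform distribution. Hence the probabilities of being at a given vertex $v$ sum to at most $q$ over the edges with this value of $j(e)$. Summing over values and positions and averaging over lengths gives $\sum_e\Pr(v\in U_e)=O(\ell^2)$. Since $|U_e|=O(\ell)$, this proves (\ref{eq:rows}).

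\medskip\noindent
\textbf{Step 2:} \emph{Concentration.}
Consider the first mark among $e,\pi^{-1}e,\dots,\pi^{-\Lambda}e$. Let $\chi^-(e)$ be the indicator that it exists and is on. Let $\chi^+(e)$ be the indicator that it is on or does not exist. The indicator that $e$ is active lies between $\chi^-(e)$ and $\chi^+(e)$. Both have mean $\eps+O(\exp(-\ell))$, because $\delta\Lambda=\ell$.

For a regular pair $(e,e')$, call an edge \emph{far} if its distance along the cycle $\pi$ from each of $e$ and $e'$ exceeds $\Lambda$. Define
\[
Y(e,e')=\sum_{f\text{ marked}}\kappa(e,f)+\chi^+(e)\chi^+(e')\sum_{f\text{ far}}\kappa(e,f)\chi^+(f),
\]
and, with sums over regular pairs,
\[
X=\sum\chi^-(e)\chi^-(e'),\qquad Y=\sum Y(e,e').
\]
Since the strands are simple, $e$ and $e'$ are themselves at distance greater than $\Lambda$. The indicators in each product above are therefore independent. It follows that
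\[
\E X\ge0.9\,\eps^2N,\qquad \E Y=O\big((\delta+\eps^3)\ell^3N\big)=O(\ell^{-12}N).
\]
Changing the mark of one edge changes $\chi^\pm$ at no more than $\Lambda+1$ edges. By (\ref{eq:rows}) it changes $X$ and $Y$ by $O(\Lambda\ell^3)=O(\ell^{19})$. McDiarmid's inequality with deviation $\ell^{-12}N$ shows that, outside an event of probability $\exp(-cN/\ell^{62})$,
\begin{equation}
\label{eq:XY}
X\ge0.8\,\eps^2N,\qquad Y=O(\eps^2N/\ell^2).
\end{equation}
We now fix marks satisfying (\ref{eq:XY}).

\medskip\noindent
\textbf{Step 3:} \emph{The number of junctions.}
Call an active edge \emph{long} if its head has multiplicity two and its arm has at least $3\ell+1$ edges. Let $(e,e')$ be a regular pair of active edges in which $e$ is not long. Then either some $\pi^te$ with $1\le t\le3\ell+1$ is marked, or some $z_t$ with $0\le t\le3\ell+1$ is entered by an active edge $f$ which is not on the strands. Such an $f$ is far. In both cases $Y(e,e')\ge1$.

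Regularity is symmetric in $e$ and $e'$. So at least $X-2Y$ pairs consist of two long edges. Their heads are junctions, and each junction arises from at most two pairs. By (\ref{eq:XY}), $M\ge\eps^2N/4$.

\medskip\noindent
\textbf{Step 4:} \emph{The lower bound for $R$.}
For each active edge $e$ entering a junction, propose $\beta_e$ as a new site. Reject it in any of the following cases.
\begin{enumerate}
\item The edge $e$ is not long.
\item The bridge contains a marked edge.
\item An interior vertex of the bridge is repeated, or is an interior vertex of another proposal.
\item An interior vertex of the bridge is the head of an active edge and is not an interior vertex of the old site of $e$.
\end{enumerate}
Insert the accepted proposals, and keep the old sites elsewhere. Every interior vertex of a site then has multiplicity one, no edge is used twice, and the multiplicities of the other vertices in use are unchanged. An arm loses fewer than $\ell$ edges, so the junctions are unchanged. The result is a member of the same class.

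Let $e'$ be the other active edge entering $h(e)$, and suppose that $(e,e')$ is regular. We claim that $\beta_e$ is rejected with probability at most $Y(e,e')+\delta$. If $e$ is not long, this follows from step 3. Otherwise the first sum in $Y(e,e')$ bounds the probability of the second case. The second sum bounds the probability of meeting the head or the proposal of a far active edge.

An active edge which is not far lies on the strands. If it has a site, that site is a stretch, since it avoids the vertex $z_0$ of multiplicity two. Sites of different edges are disjoint. Each remaining cause of rejection therefore makes the strands non-simple after the replacement of one or two stretches. The total probability of these causes is at most $\sum_Sp_S\le\delta$, which proves the claim.

The expected number of rejections is thus at most $B=\delta N+Y+2M\delta=O(M/\ell^2)$. With probability at least $1/2$, the proposals agree with some member of the class at all but at most $2B$ sites. Each possible value of a bridge has probability at least $1/Q$, where $Q=\ell q^{2\ell}$. So agreement with a given member outside $i$ given sites is at most $Q^i$ times as likely as complete agreement. Hence
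\[
\frac12\le R\sum_{i\le2B}\binom{2M}{i}Q^i\le R\,Q^{4B}\Big(1+\frac1Q\Big)^{2M}=R\exp\big(O(M/\ell)\big).
\]
For large $\ell$ this gives $R\ge0.99^M$.
\end{proof}

\section{Proof of the density theorem}
\label{sec:proof}
From now on the marks are conditioned on $e_0$ being marked off. This event has probability at least $\delta/2$, so lemma \ref{lem:good} remains true with a smaller $c$. Let $\rho$ be an irreducible unitary representation of $G$ of dimension $d\ge2$. We write $\|Z\|^2=\tr ZZ^*$ for a matrix $Z$.

\subsection{Exchanges at junctions}
A \emph{closure} $\theta$ assigns to each off mark a marked edge and an element of $G$. The closure of a full master assigns the next marked edge along its cycle, together with the product from the off mark up to, but not including, that edge. It records all that we need to know about the passive edges.

Given a pattern $\xi$, a closure $\theta$ and a set $\tau\subseteq J$, exchange the successors of the two active edges entering each junction in $\tau$. Then follow a route starting from $e_0$. At an active edge $e$, multiply by $A(e)$ and move to its successor. At an off mark, multiply by the assigned element and jump to the assigned edge.

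Call $\tau$ \emph{complete} if the route returns to $e_0$ after visiting every active edge and every off mark exactly once. In that case let $\Phi_\tau$ be the product obtained. If there are $t>0$ complete sets, put
\[
F(\xi,\theta)=\frac1{2^M\,t}\,\Big\|\sum_{\tau\text{ complete}}\rho(\Phi_\tau)\Big\|^2 .
\]
Put $F=0$ if there are none. Always $0\le F\le d$.

The computation in the next lemma is the classical one of Frobenius and Mednykh for words in which every letter occurs twice.

\begin{lemma}
\label{lem:schur}
For every closure $\theta$, the weighted mean of $F(\xi,\theta)$ over a good class is at most $d\cdot0.8^M$.
\end{lemma}
\begin{proof}
The complete sets are the same throughout the class, and we may assume $t>0$. On the class, $F$ depends only on the $2M$ products along the sites. The formula for $F$ defines a non-negative function of these products on all of $G^{2M}$. We first compute its mean when they are independent and uniform.

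Cut a complete route at the junctions. This gives an initial segment and $2M$ further segments, each of which contains exactly one site. The segments are the same for all complete sets, and only their order varies. The products along the $2M$ further segments are independent and uniform. For complete $\tau$ and $\tau'$, the product along the initial segment cancels in $\tr\rho(\Phi_\tau)\rho(\Phi_{\tau'})^*$. So we may take it to be independent and uniform as well.

Expand this trace in matrix entries and use Schur orthogonality,
\[
\E\,\rho(g)_{ab}\overline{\rho(g)_{a'b'}}=\begin{cases}1/d&\text{if }a=a'\text{ and }b=b',\\0&\text{otherwise.}\end{cases}
\]
Each of the $2M+1$ segments gives a factor $1/d$ and forces the two routes to carry the same index at each of its ends. There is one free index at the start of the route and one at its finish. Four ends of segments meet at a junction. They carry two free indices if $\tau$ and $\tau'$ join them in the same way, and one otherwise. Therefore
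\[
\E\tr\rho(\Phi_\tau)\rho(\Phi_{\tau'})^*=d^{-(2M+1)}\,d^{\,2+2M-|\tau\triangle\tau'|}=d^{\,1-|\tau\triangle\tau'|}.
\]
Extending the sum over $\tau'$ to all subsets of $J$, we get
\[
\E F\le d\,2^{-M}(1+1/d)^M\le d\,(3/4)^M.
\]

Since $\ell$ is a mixing length, the law of the products along $2M$ independent bridges is at most $1.01^{2M}$ times the uniform law. By lemma \ref{lem:class}, passing to the weights of the class costs a further factor of at most $1/R\le0.99^{-M}$. Finally $0.75\cdot1.01^2/0.99<0.8$.
\end{proof}

\subsection{Averaging over the masters}
\begin{proof}[Proof of theorem \ref{thm:main}]
Let $\pi$ be uniform among all masters. Put $\Psi(\pi)=\rho(\Phi(\pi))$ if $\pi$ is full, and $\Psi(\pi)=0$ otherwise.

Fix the marks. For $\tau\subseteq J$ let $\pi^\tau$ be the master obtained by the exchanges at $\tau$. The successors of passive edges are not altered, so $\pi^\tau$ has the same passive edges and multiplicities as $\pi$. The two arms at a junction of $\tau$ are merely interchanged, so it has the same junctions. Hence the families $\{\pi^\tau:\tau\subseteq J\}$ partition the masters. Let $\bar\Psi$ be the mean of $\Psi$ over the family of $\pi$.

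If a family has no full member, then $\bar\Psi=0$ on it. Otherwise let $\pi$ be any full member, with pattern $\xi$ and closure $\theta$. Then $\pi^\tau$ is full exactly when $\tau$ is complete, and in that case $\Phi(\pi^\tau)=\Phi_\tau$. So $\|\bar\Psi\|^2=(t/2^M)F(\xi,\theta)$, where $t/2^M$ is the fraction of full members in the family. Averaging over the masters and the marks gives
\begin{equation}
\label{eq:CS}
\|\E\Psi\|^2\le\E\|\bar\Psi\|^2=\E\big[\mathbf 1_{\pi\text{ full}}\,F(\xi,\theta)\big].
\end{equation}

Decorate the pattern with independent uniform values $j(e)\in L$. By lemmas \ref{lem:regular} and \ref{lem:good}, the outcomes with more than $2\delta N$ marks, or whose decorated pattern is not good, contribute at most $d\exp(-cN/\ell^{62})$ to (\ref{eq:CS}).

For the other outcomes we fix the marks and bound $F(\xi,\theta)$ by its sum over all closures. There are at most $(N|G|)^{2\delta N}$ of these. The sum depends only on the pattern, and we can now drop the condition that $\pi$ be full. Each decorated pattern occurs with probability equal to its weight. By lemma \ref{lem:schur} the contribution is at most
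\[
(N|G|)^{2\delta N}\cdot d\cdot0.8^{\,\eps^2N/4}.
\]
Some value of the product along a bridge has probability at least $1/Q$, so $|G|\le1.01\,Q$ and $\log(N|G|)=O(\ell)$. The last display is therefore at most $d\exp\big(O(N/\ell^{14})-cN/\ell^{10}\big)$. We conclude that
\begin{equation}
\label{eq:decay}
\|\E\Psi\|\le\sqrt d\,\exp(-cN/\ell^{62}).
\end{equation}

A master is full with probability $1/N$, so the mean of $\rho(\Phi)$ over full masters is $N\,\E\Psi$. By Fourier inversion on $G$,
\[
\Pr(\Phi=\gamma\mid\pi\text{ full})=\frac1{|G|}\sum_\rho d_\rho\tr\big(\rho(\gamma)^{-1}\,\E[\rho(\Phi)\mid\pi\text{ full}]\big),
\]
where the sum is over all irreducible representations. For $\gamma\in\cC$, each of the $|G|/|G'|$ representations of dimension one contributes $1/|G|$, by proposition \ref{prop:gauge}. By (\ref{eq:decay}) and $\sum d_\rho^2=|G|$, the others contribute at most $N\exp(-cN/\ell^{62})$ in absolute value. Thus $|\eta_\gamma|\le N|G|\exp(-cN/\ell^{62})$. Since $N\ge\ell^{100}$ and $\ell$ is large, this is at most $\exp(-N/\ell^{64})$.
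\end{proof}

\section{Orbit lengths and Floquet transforms of PFSRs}
\label{sec:PFSR}
Now let $\Sigma=\fq$, of characteristic $p$, and let $y(k)$ be the output of the master. For $n\ge3$ take polynomials
\[
a(z)=z^n-\sum_{i=0}^{n-1}\alpha_iz^i\quad(\alpha_0\ne0),\qquad b(z)=\sum_{i=1}^{n-1}\beta_iz^i .
\]
The \emph{linear slave} $(a,b)$ is the Galois type register whose states are the polynomials $x$ of degree less than $n$, with
\[
A_yx=zx\bmod(a-yb).
\]
Every $A_y$ has determinant $D=(-1)^{n-1}\alpha_0$. Let $\psi(x)$ be the coefficient of $z^{n-1}$ in $x$. The output $s(k)=\psi(x(k))$ satisfies the Fibonacci type recurrence
\begin{equation}
\label{eq:fib}
s(k+n)=\alpha_0s(k)+\sum_{i=1}^{n-1}\big(\alpha_i+\beta_i\,y(k+i)\big)s(k+i).
\end{equation}
The map from $x(k)$ to $(s(k),\dots,s(k+n-1))$ is linear, invertible and periodic in $k$. So the two forms have conjugate monodromy matrices. The Fibonacci example of \cite{AS} is (\ref{eq:fib}) with $a=z^n-1$ and $b=z+\dots+z^{n-1}$, for $n=3$ and $q=2$.

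\begin{definition}
The slave $(a,b)$ is \textbf{reduced} if $a$ and $b$ are coprime and there is no $r>1$ for which both are polynomials in $z^r$. It is \textbf{reciprocal} if there is $\mu\in\fq^*$ such that, for every $y\in\fq$, the multiset of roots of $a-yb$ is invariant under $\lambda\mapsto\mu/\lambda$.
\end{definition}

The first condition excludes slaves which have a time invariant linear FSR as a factor, and slaves which interleave shorter registers.

\subsection{Monodromy group of a linear slave}
The groups which arise are finite analogues of the hypergeometric groups of Beukers and Heckman \cite{BH}. A \emph{root subgroup} of $\SL_n(\fq)$ is a group $\{I+y\,u\psi:y\in\fq\}$, where $u$ is a non-zero vector and $\psi$ is a non-zero linear form with $\psi(u)=0$. Its non-trivial elements are transvections. We use the following two published results.

\begin{theorem}[McLaughlin \cite{McL1,McL2}]
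\label{thm:McL}
An irreducible subgroup of $\SL_n(\fq)$ generated by root subgroups either equals $\SL_n(\fq)$ or preserves a non-degenerate alternating form. In the second case it is $\Sp_n(\fq)$, or $q=2$ and it is an orthogonal group $\mathrm O_n^\pm(\ft)$ or a symmetric group $S_{n+1}$ or $S_{n+2}$ acting on its fully deleted permutation module.
\end{theorem}

\begin{theorem}[Eberhard {\cite[Theorem 1.2]{Eb}}]
\label{thm:Eb}
For $n\ge8$, the groups $\SL_n(\fq)$, $\Sp_n(\fq)$ and $\mathrm O_n^\pm(\ft)$ have diameter at most $(n\log q)^{O(1)}$ with respect to every generating set which contains a transvection.
\end{theorem}

\begin{proposition}
\label{prop:linear}
For a reduced linear slave one can take $\Delta\le n^K$ in lemma \ref{lem:mix}. If the slave is moreover not reciprocal, then $G$ contains $\SL_n(\fq)$.
\end{proposition}
\begin{proof}
Put $u=b/z$. Then $\psi(u)=0$ and $A_y=A_0(I+y\,u\psi)$. For $k\in\mathbb Z$ let $u_k=A_0^ku$ and $\psi_k=\psi A_0^{-k}$, and let $T_k=\{I+y\,u_k\psi_k:y\in\fq\}$. The root subgroups $T_k$ generate a normal subgroup $H$ of $G$, and $G$ is generated by $H$ and $A_0$.

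We show by the usual argument that $H$ is irreducible. The $\psi_k$ span the dual space. Any $n$ consecutive $u_k$ form a basis, because $u$ is coprime to $a$. We also have
\[
b(z)/a(z)=\sum_{i\ge1}\psi(u_i)z^{-i}.
\]
As the slave is reduced, the indices $i\ge1$ with $\psi(u_i)\ne0$ have greatest common divisor one. So their sums include all large integers. A non-zero invariant subspace is not annihilated by some $\psi_k$, and therefore contains $u_k$. Since $\psi_{k-i}(u_k)=\psi(u_i)$, it contains $u_{k-i}$ for each of these indices $i$. Repeating this, we find $n$ consecutive vectors $u_k$ in it. Hence it is the whole space.

An endomorphism commuting with $H$ preserves the line through $u$, so it is a scalar by irreducibility. Suppose that $H\ne\SL_n(\fq)$. The invariant alternating form of theorem \ref{thm:McL} is then unique up to a scalar. Since $A_0$ normalizes $H$, it multiplies the form by some $\mu\in\fq^*$, and so does every $A_y$. Thus $A_y$ is similar to the transpose of $\mu A_y^{-1}$. Its characteristic polynomial is $a-yb$, so the slave is reciprocal. This proves the second assertion.

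For the first assertion we may assume $n\ge8$, since otherwise $|G|$ is bounded. We claim that $|G:H|\le q-1$. For $\SL_n(\fq)$ this follows from the determinant, and for $\Sp_n(\fq)$ from the multiplier $\mu$. In the orthogonal case two invariant quadratic forms with the given alternating form differ by an invariant linear form, which must be zero. So $A_0$ preserves the quadratic form and lies in $H$. In the symmetric case all automorphisms of $H$ are inner and its centralizer is trivial, so again $A_0\in H$.

If $T_{r+1}$ lies in the group generated by $T_0,\dots,T_r$, then $A_0$ normalizes that group, which therefore equals $H$. This happens for some $r\le\log_2|G|=O(n^2)$. So $H$ is generated by transvections which are words of length $O(n^2)$ in the $A_y^{\pm1}$. In the classical cases theorem \ref{thm:Eb} finishes the proof. In the symmetric case the transvections are the transpositions, and any generating set of transpositions gives diameter at most $(n+2)^2$.
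\end{proof}

\begin{theorem}
\label{thm:linear}
There are $c,K>0$ and $m_0$, depending only on $q$, such that the following holds for $m\ge m_0$ and $3\le n\le N^c$. For every reduced linear slave of length $n$, the monodromy of a uniform full master takes each value in $\cC$ with probability $(1+\eta)/|G'|$, where
\[
|\eta|\le\exp\!\big(-N/(m+n)^K\big)\le\exp(-\sqrt N).
\]
If the slave is not reciprocal, then $\cC$ is the set of all $n\times n$ matrices over $\fq$ of determinant $D$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:mix} and proposition \ref{prop:linear} give a mixing length bounded by a fixed power of $m+n$. For small enough $c$, theorem \ref{thm:main} applies and gives both inequalities. If the slave is not reciprocal, then $G'=\SL_n(\fq)$, since this group is perfect for $n\ge3$. Finally $\det\Phi=D^N=D$.
\end{proof}

\begin{remark}
\label{rem:tap}
One switched tap is enough. If $b=z^{n-1}$, the slave is reduced for every $a$. It is not reciprocal, because the sum of the roots of $a-yb$ depends on $y$ while the sum of their inverses does not.

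For $a=z^n-1$ and $b=z+\dots+z^{n-1}$ we have $a=(z-1)(b+1)$. This slave is therefore reduced exactly when $p\nmid n-1$. It can be reciprocal only if $\mu=\mu^2=-1$, so it is not reciprocal for odd $q$. For even $q$ it is reciprocal with $\mu=1$.
\end{remark}

\subsection{Long orbits, short orbits and Floquet transforms}
In the next three corollaries the slave is linear, reduced and not reciprocal, and $3\le n\le N^c$. Proportions are taken among all full masters.

\begin{corollary}
\label{cor:max}
Let $D$ generate $\fq^*$. As $m\to\infty$, the proportion of masters for which all states with $x\ne0$ lie on a single orbit, of length $q^m(q^n-1)$, is asymptotic to
\[
\frac{q-1}{\varphi(q-1)}\cdot\frac{\varphi(q^n-1)}{n(q^n-1)},
\]
where $\varphi$ is Euler's function.
\end{corollary}
\begin{proof}
The condition means that the characteristic polynomial of $\Phi$ is primitive. There are $\varphi(q^n-1)/n$ primitive polynomials, and each belongs to $|\GL_n(\fq)|/(q^n-1)$ matrices. The norm maps the generators of $\mathbb F_{q^n}^*$ onto those of $\fq^*$ with fibres of equal size. So a fraction $1/\varphi(q-1)$ of these matrices have determinant $D$. Now apply theorem \ref{thm:linear}.
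\end{proof}

\begin{corollary}
As $n\to\infty$, the proportion of masters for which no orbit with $x\ne0$ has the minimum length $N$ tends to $\prod_{i\ge1}(1-q^{-i})$.
\end{corollary}
\begin{proof}
The condition means that $\Phi$ fixes no non-zero vector. For $i<n$ the group $\SL_n(\fq)$ is transitive on independent $i$-tuples. So a uniform element of $\cC$ fixes pointwise on average $1/|\GL_i(\fq)|$ subspaces of dimension $i$. Apply M\"obius inversion on the lattice of subspaces, in which the term $i=n$ tends to zero. The limit is $\sum_{i\ge0}(-1)^iq^{i(i-1)/2}/|\GL_i(\fq)|$, which equals the product by Euler's identity.
\end{proof}

By \cite[Theorem 4.1]{AS}, a non-singular PFSS of period $N$ has a Floquet transform exactly when its monodromy matrix has an $N$-th root, which may be sought in an extension field. We can now say how often this happens.

\begin{corollary}
\label{cor:floquet}
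For a full master, a Floquet transform exists over some extension of $\fq$ if and only if $\Phi$ is semisimple, and it then exists over $\fq$. For $q=2$ and $n\to\infty$, the proportion of masters with this property tends to
\[
\prod_{\substack{r\ge2\\ r\equiv0,\pm2\ (\mathrm{mod}\ 5)}}\frac{1-2^{1-r}}{1-2^{-r}}=0.5457\ldots
\]
\end{corollary}
\begin{proof}
Since $N\ge n$ is a power of $p$, the $N$-th power of every unipotent $n\times n$ matrix is the identity. By the Jordan decomposition, the $N$-th power of every invertible matrix is semisimple. Conversely a semisimple $\Phi$ has order prime to $p$, so one of its powers is an $N$-th root of it. For $q=2$ we have $\cC=\GL_n(\ft)$. The product is the limiting proportion of semisimple elements in this group, which Fulman obtained from the Rogers--Ramanujan identities \cite[Section 2.2, Example 5]{Ful}.
\end{proof}

\subsection{Nonlinear slaves}
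In a cascade connection over $\fq$ the slave obeys
\begin{equation}
\label{eq:cascade}
s(k+n)=g\big(s(k),\dots,s(k+n-1)\big)+y(k),
\end{equation}
where $g$ is any function which is bijective in its first argument.

\begin{corollary}
There is $K=K(q)$ such that, for $n\ge2$ and $m\ge Kn^4\log n$, the monodromy of every slave (\ref{eq:cascade}) under a uniform full master is equidistributed on $\cC$ with relative error at most $\exp(-N^{1/3})$. For slaves whose group $G$ contains the alternating group on the $q^n$ states, the proportion of full masters giving an orbit of the minimum length $N$ tends to $1-\exp(-1)$ as $n\to\infty$ in this range.
\end{corollary}
\begin{proof}
Suitable $n$ input letters lead from any state to any other, so $G$ is transitive. Helfgott and Seress \cite{HS} proved that a transitive permutation group of degree $r$ has diameter $\exp(O((\log r)^4\log\log r))$ with respect to every generating set. Hence $\Delta\le\exp(O(n^4\log n))$. For large $K$, lemma \ref{lem:mix} gives a mixing length at most $N^{1/100}$, and theorem \ref{thm:main} applies. If $G$ contains the alternating group and $q^n\ge5$, then $\cC$ consists of all permutations of one parity. The proportion of these having a fixed point tends to $1-\exp(-1)$.
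\end{proof}

\section{Numerical Examples}
\label{sec:examples}
We compute the limit as $m\to\infty$ for three slaves of length three. The notation $r[T]$ stands for $r$ orbits of length $T$. The orbit with $x=0$ is omitted.

\subsection{Fibonacci type PFSRs over $\ft$}
The slave of \cite{AS} has $a=z^3+1$ and $b=z+z^2$. It is not reduced, but theorem \ref{thm:main} and lemma \ref{lem:mix} apply to it. The matrices $A_0$ and $A_1$ permute the four vectors $1,\ z,\ z^2,\ 1+z+z^2$ as a $3$-cycle and a $4$-cycle. So $G$ is the symmetric group on these vectors. The factor $A_1$ occurs $N/2$ times in $\Phi$, so $\cC$ is the alternating group, of order $12$.

If the tap $z$ is removed from $b$, then $G=\cC=\GL_3(\ft)$ by remark \ref{rem:tap}. This group has order $168$. Counting the elements of each order gives the following limiting proportions of full masters.

\begin{center}
\renewcommand{\arraystretch}{1.2}
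\begin{tabular}{c|l|c|c}
Order of $\Phi$ & Orbits & $b=z+z^2$ & $b=z^2$\\ \hline
$1$ & $7[N]$ & $1/12$ & $1/168$\\
$2$ & $3[N]+2[2N]$ & $1/4$ & $1/8$\\
$3$ & $1[N]+2[3N]$ & $2/3$ & $1/3$\\
$4$ & $1[N]+1[2N]+1[4N]$ & $0$ & $1/4$\\
$7$ & $1[7N]$ & $0$ & $2/7$
\end{tabular}
\end{center}

A Floquet transform exists when the order is odd. The limiting probability of this is $3/4$ for the first slave and $5/8$ for the second.

\subsection{Galois type PFSR over $\mathbb F_5$}
Take $a=z^3-2$ and $b=z^2$. Then $D=2$ generates $\mathbb F_5^*$, and the monodromy is asymptotically uniform on the matrices of determinant $2$. By corollary \ref{cor:max}, the proportion of full masters giving one orbit of length $124\cdot5^m$ tends to
\[
\frac42\cdot\frac{60}{3\cdot124}=\frac{10}{31}.
\]

\section{Conclusion}
For a non-singular slave with mixing length at most $N^{1/100}$, the monodromy under a long random master of full period is almost exactly uniform on a coset of the commutator subgroup. The frequency of each orbit structure is thereby reduced to a count in a finite group. For reduced, non-reciprocal linear slaves of length at most $N^c$ this gives the frequency of the maximal period and of the minimum period, and in the binary case that of the Floquet hypothesis.

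The results are asymptotic, and the exponents obtained here do not reach the register lengths used in practice. They concern the set of all full masters and give no information about a particular one. It remains open whether the same distribution holds when the master is restricted to linear FSRs of maximal period.

\end{document}
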